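# Federated Learning with a Global Gradient Estimate: Sharp Convergence Analysis and Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** FEDL is a Federated Learning (FL) algorithm in which user equipments (UEs) minimize local surrogates built from an estimate of the global gradient. Its hyper-learning rate $\eta$ and local accuracy $\theta$ have been chosen by optimizing a sufficient condition for convergence. We ask which pairs $(\eta,\theta)$ actually work, how fast they are, and what the gradient estimate costs. For smooth, strongly convex losses with condition number $\rho\to\infty$, we answer all three questions with exact leading constants. The convergence region is bounded by the parabola $3\rho\eta+2\rho\theta^2=8$, and we determine the worst-case number of rounds throughout its interior. The best tuning takes $(\frac3{16}+o(1))\rho^2\log(1/\epsilon)$ rounds, whereas earlier guarantees were cubic in $\rho$. With the exact gradient the constant is $\frac1{16}$, so the estimate costs a factor of three. For every $\rho>1$, some $\eta$ guarantees convergence if and only if $\theta<2\sqrt\rho/(\rho+1)$. Finally, one explicit pair $(\eta,\theta)$ is asymptotically optimal for the wireless resource allocation problem, whatever the channels and energy prices.

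## I. Introduction

In FL over a wireless network, each global round costs uplink time and energy, and each local round costs CPU time and energy. Allocating these resources requires knowing how the number of global rounds depends on the parameters of the learning algorithm. The usual practice is to substitute a convergence bound for this number. If the bound is loose, the allocation may be far from optimal.

Dinh et al. [1] carried out this program for their algorithm FEDL. Its distinctive feature is that the server does not collect the global gradient. It averages gradients that the UEs evaluate at their own local models, which saves one exchange per round. The rate stated in [1] is positive only if $\eta+2\theta<2/\rho^2$, and it never guarantees fewer than $2\rho^3\log(1/\epsilon)$ rounds. Its authors point out that their condition is not necessary.

This leaves a natural question: *what are the true convergence region and speed of FEDL, and how much is lost by estimating the gradient?* Our contributions are the following.

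- We prove a linear rate, valid for every $\rho$, that allows $\eta$ of order $\rho^{-1}$ and $\theta$ of order $\rho^{-1/2}$. We construct instances with two UEs showing that both the region and the rate are asymptotically exact, including their constants. These instances cannot be replaced by quadratic ones.
- We determine the best worst-case round count with and without the gradient estimate. We then solve the parameter selection sub-problem of [1] asymptotically, with the true round count in its objective. The resulting cost is smaller, by a factor of at least $(\frac43-o(1))\rho$, than that of any pair allowed by the earlier condition.

Section II reviews related works and Section III gives the system model. Section IV states the convergence results, and Section V applies them to resource allocation. Section VI compares numerical values and Section VII concludes. Proofs are in the Appendix.

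## II. Related Works

The surrogate of FEDL comes from DANE [2], which uses the exact gradient and an optional proximal term. Without that term, the bound of [2] for non-quadratic losses gives at best $2\rho^3\log(1/\epsilon)$ iterations. The analysis of inexact DANE in [3] has the same order as the proximal term vanishes. Yang et al. [4] allow $\eta\le1/\rho$ for the exact-gradient method, but their bound is at least $(2\rho^2/\eta)\log(1/\epsilon)$, which is again cubic. We know of no earlier matching lower bounds for these methods.

Other algorithms are faster. A large proximal term gives $O(\rho\log(1/\epsilon))$ rounds [2], [3]. Acceleration [3] and ProxSkip [5] reach the optimal order $\sqrt\rho$ [6], up to logarithms. Sharp rates for SCAFFOLD under Hessian similarity were recently obtained in [7]. These results do not cover FEDL, which has no proximal term and assumes no similarity between UEs. Our aim is to characterize FEDL itself.

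Our tools come from the worst-case analysis of first-order methods. We use smooth convex interpolation [8] and build a Lyapunov function from weighted interpolation inequalities, as in [9]. Rotating trajectories were used in [10] to separate quadratic from general losses for the heavy-ball method. The reduction of distributed worst cases to two agents is studied in [11]. A factor $2\tau+1$ is familiar from sufficient step-size conditions under a delay $\tau$ [12], and our factor of three corresponds to a delay of one round.

## III. System Model

There are $N$ UEs with losses $F_n$ and weights $p_n>0$ summing to one. We write $\mathbb E\,x_n:=\sum_np_nx_n$. The learning problem is
$$\min_{w\in\mathbb R^d}F(w):=\mathbb E\,F_n(w),$$
with solution $w^*$ and value $F^*$.

**Assumption 1.** Every $F_n$ is $L$-smooth and $\beta$-strongly convex. We set $\rho:=L/\beta$.

FEDL keeps a global model $w^t$ and a gradient estimate $g^t$, written $\nabla\bar F^t$ in [1]. All local models start at $w_n^0=w^0$, so that $g^0=\nabla F(w^0)$.

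**Local update.** UE $n$ forms the surrogate
$$J_n^{t+1}(w):=F_n(w)+\langle\eta g^t-\nabla F_n(w^t),w\rangle$$
and returns any point $w_n^{t+1}$ satisfying
$$\|\nabla J_n^{t+1}(w_n^{t+1})\|\le\theta\,\|\nabla J_n^{t+1}(w^t)\|=\theta\eta\|g^t\|.\tag{1}$$

**Global update.** The server sets
$$w^{t+1}:=\mathbb E\,w_n^{t+1},\qquad g^{t+1}:=\mathbb E\,\nabla F_n(w_n^{t+1}).\tag{2}$$

Here $\eta>0$ and $\theta\in[0,1)$. A *run* is any sequence satisfying (1) and (2). The *exact-gradient version* uses $g^t:=\nabla F(w^t)$ instead, and is DANE without its proximal term.

Fix $\epsilon\in(0,1)$. Let $K_g(\eta,\theta)$ be the least $K$ such that
$$F(w^t)-F^*\le\epsilon\,(F(w^0)-F^*)\quad\text{for all }t\ge K$$
on every run of every instance satisfying Assumption 1 with the given $\rho$. It is infinite if no such $K$ exists. Define $K_g^{\rm ex}(\eta,\theta)$ likewise for the exact-gradient version.

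## IV. Convergence Analysis

The results are expressed through two constants:
$$\eta_c:=\frac{8}{3(\rho+5)},\qquad\theta_c:=\frac{2\sqrt\rho}{\rho+1}.$$
For a given round, let $s_n:=w_n^{t+1}-w^t$ and
$$\sigma:=\eta\|g^t\|,\qquad S^2:=\mathbb E\|s_n\|^2,\qquad I:=-\eta\langle g^t,w^{t+1}-w^t\rangle.$$
The first lemma describes the local updates.

**Lemma 1.** *Under Assumption 1, both versions satisfy*
$$(L+\beta)I\ge(1-\theta^2)\sigma^2+L\beta S^2-(L-\beta)\theta\sigma S.$$

The second describes the aggregation. It adds the error of the gradient estimate to the optimality gap:
$$V_t:=F(w^t)-F^*+\tfrac1L\|\nabla F(w^t)-g^t\|^2.$$

**Lemma 2.** *Let $m=3$ for FEDL and $m=1$ for the exact-gradient version. Under Assumption 1,*
$$V_t-V_{t+1}\ge\Bigl(\frac1\eta-\frac34\Bigr)I-\frac m8LS^2-\frac34\theta\sigma S.$$

**Theorem 1.** *Under Assumption 1, suppose that*
$$\frac\eta{\eta_c}+\frac{\theta^2}{\theta_c^2}<1.\tag{3}$$
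*Then every run of FEDL satisfies $F(w^t)-F^*\le(1-\Theta^\star)^t(F(w^0)-F^*)$, where*
$$\Theta^\star:=\frac{2\eta}{\rho+3}\left(1-\frac{\theta^2/\theta_c^2}{1-\eta/\eta_c}\right).\tag{4}$$

To show that (3) and (4) are sharp, we consider any sequence of parameters with
$$\rho\to\infty,\qquad\eta/\eta_c\to a\in[0,\infty),\qquad\theta^2/\theta_c^2\to b\in[0,\infty).\tag{5}$$

**Lemma 3.** *Assume (5) and fix $c_*\in(0,1)$. Suppose that $\omega\ne0$ and $\tau>0$ satisfy*
$$(1-\omega)\tau^2-2\sqrt b\,\tau+1-a<0.\tag{6}$$
*Put $r:=1-\omega\eta/\rho$. For all large $\rho$ there are an instance with $N=2$ and $d=10$, and a run of FEDL on it, such that:*

- *if $\omega>0$, then $F(w^t)-F^*\ge c_*r^{2t}(F(w^0)-F^*)$ for all $t$;*
- *if $\omega<0$, then $\|w^t\|\to\infty$.*

*The same holds for the exact-gradient version, with $a$ replaced by $a/3$ in (6).*

In this instance, almost all of the error lies along one flat direction. Meanwhile, the model rotates in planes where one UE has high curvature and the other has low curvature. The UEs' steps go mainly into sustaining this rotation, and the lag of the gradient estimate reinforces it.

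**Theorem 2.** *Assume (5).*

a) *If $a+b<1$, then $K_g(\eta,\theta)=(1+o(1))\dfrac1{\Theta^\star}\log\dfrac1\epsilon$.*

b) *If $a+b>1$, then for all large $\rho$ some run of FEDL diverges to infinity.*

Two further thresholds are exact at every condition number.

**Theorem 3.** *Let $\rho>1$.*

a) *There is an $\eta>0$ with $K_g(\eta,\theta)<\infty$ if and only if $\theta<\theta_c$.*

b) *With $\theta=0$, FEDL converges to $w^*$ on all quadratic instances if and only if $\eta<\min\{2,\,4\rho/(\rho-1)^2\}$. For $\eta=\theta_c^2/4$, its spectral radius on each of them is at most $1-\theta_c^2/4$.*

**Corollary 1.** *As $\rho\to\infty$,*
$$\inf_{\eta,\theta}K_g=\Bigl(\frac3{16}+o(1)\Bigr)\rho^2\log\frac1\epsilon,\qquad\inf_{\eta,\theta}K_g^{\rm ex}=\Bigl(\frac1{16}+o(1)\Bigr)\rho^2\log\frac1\epsilon.$$

We make the following remarks.

1. FEDL uses one exchange per round and the exact-gradient version uses two. In the worst case, best-tuned FEDL therefore needs $3/2$ times as many exchanges, and three times as many local solves and uplink vectors.

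2. Quadratic losses give the wrong picture. For large $\rho$, the choice $\eta=3/\rho$, $\theta=0$ converges on every quadratic instance, yet diverges on some instance satisfying Assumption 1. The best worst-case rate is $1-\Omega(1/\rho)$ on quadratics but only $1-O(1/\rho^2)$ in general.

3. Gradient descent needs $O(\rho\log(1/\epsilon))$ rounds. Even with exact local solutions, FEDL is slower by a factor of order $\rho$ in the worst case.

4. Theorem 1 uses (1) only in mean square. It therefore holds for UE-specific accuracies $\theta_n$, which may change each round, provided that $\mathbb E\,\theta_n^2\le\theta^2$. For example, stragglers of total weight $\theta^2/2$ may return $w^t$ and its local gradient if the others reach accuracy $\theta/\sqrt2$.

5. The hard instances depend on $(\rho,\eta,\theta)$ and have only the regularity required by Assumption 1. For $b=0$ they use exact local solutions. For $b>0$ they use errors permitted by (1), which a particular local solver may avoid. At a fixed $\rho$, we do not determine the exact boundary in $\eta$.

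## V. FEDL over Wireless Networks

The first two sub-problems in [1] choose CPU frequencies and transmission times, and do not involve $(\eta,\theta)$. Let $C_{cp}>0$ and $C_{co}>0$ be their optimal values. These are the combined energy and time costs of one local round and one communication round.

The number of local rounds is modeled in [1] as $K_l(\theta)=\frac2\gamma\log(C/\theta)$, where $\gamma\in(0,1)$ and $C\ge1$ depend on $\rho$ and the local solver. With the true worst-case round count, the third sub-problem becomes
$$\textsf{SUB3}:\quad\underset{\eta>0,\ 0<\theta<1}{\text{minimize}}\quad\mathcal C(\eta,\theta):=K_g(\eta,\theta)\bigl(C_{co}+K_l(\theta)C_{cp}\bigr).$$

**Theorem 4.** *Let*
$$\eta^\circ:=\Bigl(1-\frac1{\log\rho}\Bigr)\eta_c,\qquad\theta^\circ:=\frac{\theta_c}{\log\rho}.$$
*As $\rho\to\infty$, we have $\mathcal C(\eta^\circ,\theta^\circ)=(1+o(1))\inf\mathcal C$, uniformly in $C_{co}$, $C_{cp}$, $\gamma$ and $C$. Every pair with $\eta+2\theta<2/\rho^2$ costs at least $(\frac43-o(1))\rho$ times as much.*

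The second statement covers every feasible pair of the sub-problem in [1]. The first shows that, for ill-conditioned problems, the learning parameters can be chosen without knowing the channels, the hardware or the price of energy.

## VI. Numerical Results

Theorem 1 also improves the guarantee at small condition numbers. Table I compares the optimized values reported in [1, Table I, $\kappa=0.1$] with formula (4), evaluated at the unoptimized choice $\eta=0.8\eta_c$, $\theta=0.2\theta_c$. In each case the rate is higher and the required local accuracy is much looser.

**Table I.** Parameters and guaranteed rates.

| $\rho$ | $\eta$ in [1] | $\theta$ in [1] | rate in [1] | $\eta$ here | $\theta$ here | $\Theta^\star$ |
|---|---|---|---|---|---|---|
| 1.4 | .253 | .033 | .094 | .333 | .197 | .121 |
| 2 | .177 | .015 | .042 | .305 | .189 | .098 |
| 5 | .036 | .002 | .003 | .213 | .149 | .043 |

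## VII. Conclusions

We determined the convergence region and worst-case round count of FEDL, with exact leading constants for large condition numbers. The algorithm tolerates much larger hyper-learning rates and local errors than was known. Its best round count is nevertheless quadratic in the condition number, and its gradient estimate triples that count. These results give an explicit, asymptotically optimal choice of learning parameters for wireless resource allocation.

## Appendix

Dividing all losses by $L$ does not change the models in a run. We therefore take $L=1$ and $\beta=1/\rho$ throughout, and put $\ell:=1-\beta$.

### A. Review of useful existing results

A $1$-smooth, $\beta$-strongly convex function $f$ satisfies [13, Theorems 2.1.5, 2.1.10 and 2.1.12]
$$f(x)-f(y)\le\langle\nabla f(x),x-y\rangle-\tfrac12\|\nabla f(x)-\nabla f(y)\|^2,\tag{7}$$
$$\bigl\|\nabla f(x)-\nabla f(y)-\tfrac{1+\beta}2(x-y)\bigr\|\le\tfrac\ell2\|x-y\|,\tag{8}$$
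$$f(x)-\min f\le\|\nabla f(x)\|^2/(2\beta).\tag{9}$$

We use the interpolation theorem of [8] in the following form. Let $\beta<1$. Given a possibly infinite family of pairs $(w_i,G_i)$, put
$$A_i:=w_i-G_i,\qquad B_i:=G_i-\beta w_i.$$
Suppose that there are numbers $h_i$ with
$$h_{i'}-h_i-\langle A_i,B_{i'}-B_i\rangle\ge0\quad\text{for all }i,i'.\tag{10}$$
Then some $1$-smooth, $\beta$-strongly convex $f$ has $\nabla f(w_i)=G_i$ for all $i$.

Indeed, $h(B):=\sup_i\{h_i+\langle A_i,B-B_i\rangle\}$ is closed, proper and convex, with $A_i\in\partial h(B_i)$. Hence $\varphi:=(h+\frac12\|\cdot\|^2)/\ell$ is $1/\ell$-strongly convex and $w_i\in\partial\varphi(B_i)$. Its conjugate is $\ell$-smooth with $\nabla\varphi^*(w_i)=B_i$, so we can take $f:=\varphi^*+\frac\beta2\|\cdot\|^2$.

### B. Proof of Lemma 1

Let $u_n:=\nabla F_n(w_n^{t+1})-\nabla F_n(w^t)$ and $e_n:=u_n+\eta g^t$. Condition (1) gives $\mathbb E\|e_n\|^2\le\theta^2\sigma^2$. By (8),
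$$\bigl\|\eta g^t+\tfrac{1+\beta}2s_n\bigr\|\le\tfrac\ell2\|s_n\|+\|e_n\|.$$
Squaring, averaging and applying Cauchy–Schwarz gives
$$\sigma^2-(1+\beta)I+\tfrac{(1+\beta)^2}4S^2\le\bigl(\tfrac\ell2S+\theta\sigma\bigr)^2.$$
This rearranges to the claim. ∎

### C. Proof of Lemma 2

A bar denotes the average over UEs, and a tilde denotes the deviation from it. Let
$$\delta_n:=\nabla F_n(w^{t+1})-\nabla F_n(w_n^{t+1}),\qquad f_n(x):=F_n(w^t+x)-F_n(w^t)-\langle\nabla F_n(w^t),x\rangle.$$
The gradients of $f_n$ at $0$, $s_n$ and $\bar s$ are $0$, $u_n$ and $u_n+\delta_n$. Dropping the index $n$, we obtain from (7)
$$\begin{aligned}
f(\bar s)-f(s)&\le\langle u+\delta,\bar s-s\rangle-\tfrac12\|\delta\|^2,\\
f(s)-f(\bar s)&\le\langle u,s-\bar s\rangle-\tfrac12\|\delta\|^2,\\
f(s)&\le\langle u,s\rangle-\tfrac12\|u\|^2,\\
f(\bar s)&\le\langle u+\delta,\bar s\rangle-\tfrac12\|u+\delta\|^2.
\end{aligned}$$
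Adding these with weights $\frac m2,\frac{m-1}2,\frac12,\frac12$ gives
$$f(\bar s)\le\langle u,\bar s\rangle-\tfrac12\|u\|^2+\tfrac12\langle\delta,\bar s-u-m\tilde s\rangle-\tfrac m2\|\delta\|^2.$$

On averaging, the right side splits into a mean part and a deviation part. Since $\frac12\langle\bar\delta,\bar s-\bar u\rangle-\frac12\|\bar\delta\|^2\le\frac18\|\bar s-\bar u\|^2$, the mean part is at most
$$\tfrac18\|\bar s\|^2+\tfrac34\langle\bar u,\bar s\rangle-\tfrac{m-1}2\|\bar\delta\|^2.$$
Maximizing over $\tilde\delta$ bounds the deviation part by
$$\mathbb E\bigl[\tfrac1{8m}\|m\tilde s+\tilde u\|^2-\tfrac12\|\tilde u\|^2\bigr]\le\mathbb E\bigl[\tfrac m8\|\tilde s\|^2+\tfrac14\langle\tilde u,\tilde s\rangle\bigr].$$
We have $\bar u=\bar e-\eta g^t$ and $\tilde u=\tilde e$. Cauchy–Schwarz therefore gives
$$\tfrac34\langle\bar u,\bar s\rangle+\tfrac14\mathbb E\langle\tilde u,\tilde s\rangle\le\tfrac34I+\tfrac34\theta\sigma S.$$

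Put $\varepsilon^t:=\nabla F(w^t)-g^t$. Then $\mathbb Ef_n(\bar s)=F(w^{t+1})-F(w^t)+I/\eta-\langle\varepsilon^t,\bar s\rangle$, and so
$$F(w^{t+1})-F(w^t)+\tfrac{m-1}2\|\bar\delta\|^2\le\langle\varepsilon^t,\bar s\rangle-\bigl(\tfrac1\eta-\tfrac34\bigr)I+\tfrac18\|\bar s\|^2+\tfrac m8\mathbb E\|\tilde s\|^2+\tfrac34\theta\sigma S.$$
For the exact-gradient version, $\varepsilon^t=\varepsilon^{t+1}=0$ and this is the claim. For FEDL, $\bar\delta=\varepsilon^{t+1}$, and the claim follows from $\langle\varepsilon^t,\bar s\rangle\le\|\varepsilon^t\|^2+\frac14\|\bar s\|^2$. ∎

### D. Proof of Theorem 1

Let $D_t:=\mathbb E\|w_n^t-w^t\|^2$. Expanding at $w_n^t$, bound $F_n(w^t)$ from above by smoothness and $F_n(w^*)$ from below by strong convexity. Subtracting and averaging gives
$$F(w^t)-F^*\le\langle g^t,w^t-w^*\rangle-\tfrac\beta2\|w^t-w^*\|^2+\tfrac\ell2D_t\le\frac{\|g^t\|^2}{2\beta}+\tfrac\ell2D_t.$$
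Since $\mathbb E(w^t-w_n^t)=0$, averaging (8) gives $\|\varepsilon^t\|^2\le\ell^2D_t/4$. Hence
$$V_t\le\frac{\|g^t\|^2}{2\beta}+\tfrac34\ell D_t.\tag{11}$$

Define
$$W_t:=V_t+\frac{3\beta}{4(1+\beta)}D_t,\qquad\chi:=\tfrac34\eta,\qquad\alpha:=\frac\eta{\eta_c}=\frac{\rho+5}2\chi.$$
Condition (3) implies $\alpha<1$ and $\chi<2/(\rho+5)\le1/3$. Combining Lemmas 1 and 2 with $D_{t+1}\le S^2$, and then minimizing over $S$, we get
$$\begin{aligned}
\eta(1+\beta)(V_t-W_{t+1})&\ge(1-\chi)(1-\theta^2)\sigma^2+\beta(1-\alpha)S^2-\beta(\rho-1+2\chi)\theta\sigma S\\
&\ge\sigma^2\Bigl[(1-\chi)(1-\theta^2)-\frac{(\rho-1+2\chi)^2\theta^2}{4\rho(1-\alpha)}\Bigr].
\end{aligned}\tag{12}$$

Note that $4\rho\alpha(1-\chi)\ge\frac43\rho(\rho+5)\chi\ge(\rho+1)^2\chi$. By convexity of the square,
$$(\rho-1+2\chi)^2\le(1-\chi)(\rho-1)^2+\chi(\rho+1)^2\le(1-\chi)\bigl[(\rho-1)^2+4\rho\alpha\bigr].$$
The bracket in (12) is therefore at least $(1-\chi)\bigl(1-\frac{\theta^2/\theta_c^2}{1-\alpha}\bigr)$. Also,
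$$\frac{1-\chi}{\rho+1}\ge\frac{\rho+3}{(\rho+1)(\rho+5)}\ge\frac1{\rho+3}.$$
Together with (11), these bounds yield
$$W_{t+1}\le V_t-\Theta^\star\frac{\|g^t\|^2}{2\beta}\le(1-\Theta^\star)V_t+\tfrac34\Theta^\star\ell D_t.$$

Since $\Theta^\star\le1/(\rho+1)$, we have $\frac{\Theta^\star\ell}{1-\Theta^\star}\le\beta\ell\le\frac\beta{1+\beta}$. Thus $W_{t+1}\le(1-\Theta^\star)W_t$. Finally, $W_0=F(w^0)-F^*$ and $W_t\ge F(w^t)-F^*$. ∎

### E. Proof of Lemma 3

We prescribe a trajectory and its gradients, and then verify (10).

If $b=0$, let $\nu:=0$. Otherwise, take $\nu\in(0,2\sqrt b\,\tau)$ close to the right endpoint. By (6), we can ensure in both cases that
$$\omega\tau^2+a+\nu-1-\tau^2>0.\tag{13}$$
Three more constants will be fixed in this order: a small rational $\zeta\in(0,\frac12)$, a large $M$, and a small $\psi\in(0,\zeta]$. Limits are taken along (5), so that
$$\beta\to0,\qquad\eta/\beta\to8a/3,\qquad\theta^2/\beta\to4b.$$
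Implied constants do not depend on $\beta$, $\psi$ or the round.

**Step 1: The trajectory.** Let $\mathcal X:=\mathbb R\times\mathbb C\times\mathbb C$ with its real inner product. Define $x^t\in\mathcal X$ by $x_j^t:=X_jz_j^t$, and let $\Lambda:=\operatorname{diag}(\lambda_j)$, with the following values.

| $j$ | $z_j$ | $\lambda_j$ | $X_j$ |
|---|---|---|---|
| 0 | $r$ | $2\zeta\beta$ | $\tau/(\eta\sqrt{2\beta})$ |
| 1 | $re^{i\zeta}$ | $1-\zeta$ | $1/(4\sin(\zeta/2))$ |
| 2 | $re^{i\psi\beta}$ | $\beta^{3/4}$ | $1/\beta$ |

Put $\Delta^t:=x^{t+1}-x^t$, $H_j:=\beta+\lambda_j/2$ and $H:=\operatorname{diag}(H_j)$. Let
$$y_j^t:=c_jx_j^t,\qquad c_j:=\frac{H_j+\nu\beta(z_j-1)}{z_j+\eta}.$$
This choice ensures that
$$y^{t+1}=Hx^t-\eta y^t+\nu\beta\Delta^t.\tag{14}$$
In $\mathcal X\times\mathcal X\cong\mathbb R^{10}$, define
$$w^t:=(x^t,x^t),\qquad g^t:=(y^t,y^t),\qquad s^t:=(0,2\Delta^t),$$
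$$G^t:=\beta w^t+(\Lambda x^t,0),\qquad u^t:=-\eta g^t+\nu\beta s^t.$$
For UE 1 we prescribe
$$w_1^{t+1}:=w^t+s^t,\qquad\nabla F_1(w^t)=G^t,\qquad\nabla F_1(w_1^{t+1})=G^t+u^t.\tag{15}$$

Let $\Pi$ exchange the two copies of $\mathcal X$. Set $F_2:=F_1\circ\Pi$, $w_2^{t+1}:=\Pi w_1^{t+1}$ and $p_1=p_2=\frac12$. Averaging over the UEs then amounts to applying $\frac12(\mathrm{id}+\Pi)$. Thus (2) holds by (14), and $\nabla F(w^t)=(Hx^t,Hx^t)$. For both UEs, the residual in (1) has norm $\nu\beta\|s^t\|$.

**Step 2: Conditions within a round.** Each component of the vectors above has $r^t$ times its norm at $t=0$, and inner products within a round scale by $r^{2t}$. It suffices to consider $t=0$. We have
$$c_0\sim(1+\zeta)\beta,\qquad c_1\to\tfrac12(1-\zeta)e^{-i\zeta},\qquad c_2=H_2(1+O(\beta)).$$
The three components behave as follows.

- For $j=0$, we have $\eta y_0^0\sim(1+\zeta)\tau\sqrt{\beta/2}$ and $\Delta_0^0=-\omega\tau\sqrt{\beta/2}$.
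- For $j=1$, we have $\eta y_1^0=O(\beta)$ and $|\Delta_1^0|\to\frac12$. Moreover,
$$-\frac{2\eta}\beta\langle y_1^0,\Delta_1^0\rangle\to\frac{2a(1-\zeta)}3\cdot\frac{\cos\zeta-\cos2\zeta}{2-2\cos\zeta}=a(1-\zeta)\frac{1+2\cos\zeta}3=:a_\zeta.\tag{16}$$
- For $j=2$, the number $\eta y_2^0$ is a real number of size $O(\beta^{3/4})$ times $1+O(\beta)$, and $\Delta_2^0=i\psi+O(\beta)$. Hence $\eta\langle y_2^0,\Delta_2^0\rangle=O(\beta^{7/4})$.

It follows that
$$\|s^0\|^2\to1+4\psi^2,\qquad\frac{\langle u^0,s^0\rangle}\beta\to(1+\zeta)\omega\tau^2+a_\zeta+\nu(1+4\psi^2).$$
Both $\|\eta g^0\|^2/\beta$ and $\|u^0\|^2/\beta$ tend to $(1+\zeta)^2\tau^2$. Therefore $Q:=\langle s^0-u^0,u^0-\beta s^0\rangle$ satisfies
$$Q/\beta\to(1+\zeta)\omega\tau^2+a_\zeta+(\nu-1)(1+4\psi^2)-(1+\zeta)^2\tau^2.$$

As $\zeta,\psi\to0$, this limit tends to the left side of (13). Fix $\zeta$ so small that, for every $\psi\le\zeta$:

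- the limit of $Q/\beta$ is positive;
- $(1+\zeta)^{-2}>c_*$;
- $\nu\sqrt{1+4\psi^2}<2\sqrt b\,\tau$ if $b>0$.

For large $\rho$ we then have $Q>0$ and $\nu\beta\|s^t\|\le\theta\eta\|g^t\|$. The latter inequality is (1).

Call a vector *small* if its components $j=0,1,2$, in both copies of $\mathcal X$, are $O(\beta^{1/2})$, $O(\beta)$ and $O(\beta^{3/4})$, respectively. The estimates above show that $u^t/r^t$ and $\beta s^t/r^t$ are small.

**Step 3: The first round.** A run must start with the true gradient, whereas $g^0$ need not equal $\nabla F(w^0)$. We therefore replace the pair $(w^0,G^0)$ in (15) by $(\hat w,\hat G)$, where
$$\hat u:=-\frac\eta{1-\eta}g^1,\qquad\hat w:=w^0-M\hat u,\qquad\hat G:=G^0+u^0-\hat u.$$
The symbols $w^0,G^0,u^0,s^0$ keep their values from Step 1.

The point $\hat w$ is fixed by $\Pi$, and
$$\nabla F(\hat w)=g^1-\hat u=\frac{g^1}{1-\eta},\qquad\nabla F_1(w_1^1)-\hat G=\hat u=-\eta\nabla F(\hat w).$$
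So $w_1^1$ and $w_2^1$ are the exact local solutions of FEDL started at $\hat w$. From round 1 on, the run follows Step 1.

The vector $\hat u$ is small. Moreover, $\hat u-u^0=O(\beta)$, because $\eta y_1^0=O(\beta)$ and $1-z_j/(1-\eta)=O(\beta)$ for $j=0,2$. In particular, $\langle\hat u,s^0\rangle=O(\beta)$. Put
$$\hat s:=w_1^1-\hat w=s^0+M\hat u,\qquad\hat Q:=\langle\hat s-\hat u,\hat u-\beta\hat s\rangle.$$
Then $\liminf\hat Q/\beta\ge M\tau^2-O(1)$, where the implied constant does not depend on $M$. Fix $M$ so that this lower bound is positive.

**Step 4: Reducing the interpolation inequalities.** Let
$$A^t:=w^t-G^t=((\ell-\Lambda)x^t,\ell x^t),\qquad B^t:=G^t-\beta w^t=(\Lambda x^t,0).$$
Round $t$ contributes two data points, a global model and the local model computed from it. Each has the form $(A,B)=(A^t+q,B^t+v)$, with the following offsets.

| point | $q$ | $v$ |
|---|---|---|
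| $w^t$, for $t\ge1$ | $0$ | $0$ |
| $w_1^{t+1}$, for $t\ge0$ | $s^t-u^t$ | $u^t-\beta s^t$ |
| $\hat w$, for $t=0$ | $(1-M)\hat u-u^0$ | $u^0-(1-\beta M)\hat u$ |

Assign to each point the number
$$h:=\tfrac12\langle A^t,B^t\rangle+\langle A^t,v\rangle+e.$$
Here $e:=0$, except at $\hat w$, where $e:=\langle q,v-u^0+\beta s^0\rangle=O(\beta)$. For a point of round $t$ and a primed point of round $t'$, the left side of (10) equals
$$\Sigma=\tfrac12\sum_j\lambda_j(\ell-\lambda_j)|x_j^{t'}-x_j^t|^2+\langle A^{t'}-A^t,v'\rangle-\langle q,B^{t'}-B^t\rangle-\langle q,v'-v\rangle+e'-e.\tag{17}$$

Suppose first that $t=t'$. Then $\Sigma=0$ when the unprimed point is the global model. The values of $\Sigma$ for the two orders sum to $\langle q'-q,v'-v\rangle$. This equals $r^{2t}Q$ for $t\ge1$ and $\hat Q$ for $t=0$, so (10) holds within each round.

Now let $k:=|t-t'|\ge1$, $R:=\max\{r^t,r^{t'}\}$ and $\xi_j:=|x_j^{t'}-x_j^t|/R$. We use three facts.

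- The vectors $v/R$ and $v'/R$ are small, and so is either $q/R$ or $(q-s^t)/R$.
- We have $\langle s^t,B^{t'}-B^t\rangle=0$, since these vectors lie in different copies of $\mathcal X$.
- The inner product of $s^t/R$ with a small vector is $O(\beta^{3/4})$, since the components of $s^t/R$ are $O(\beta^{1/2})$, $O(1)$ and $O(1)$.

Also $\xi_1\le2X_1$. Writing $Y:=\sqrt\beta\,\xi_0$, we obtain from (17), for large $\rho$,
$$\frac\Sigma{R^2}\ge\Bigl(\frac\zeta2Y^2-C_1Y\Bigr)+\frac\zeta4\xi_1^2+\beta^{3/4}\Bigl(\frac14\xi_2^2-C_1\xi_2-C_1\Bigr).\tag{18}$$
The constant $C_1$ does not depend on $\beta$, $\psi$, $t$ or $t'$.

**Step 5: Positivity of (18).** Let $r_-:=\min\{r,1/r\}$. Then
$$Y=\frac\tau{\sqrt2\,\eta}(1-r_-^k)\le|\omega|\tau\beta k.$$
This expression increases with $k$, and at $k=1/(\psi\beta)$ it tends to $|\omega|\tau/(\sqrt2\psi)$.

Fix $\psi$ so small that $\frac\zeta2Y^2-C_1Y\ge1$ whenever $Y\ge|\omega|\tau/(2\psi)$. Then fix an integer $k_0$ such that $\frac14\xi^2-C_1\xi-C_1\ge\xi$ whenever $\xi\ge k_0\psi/2$. The last term of (18) is always at least $-(C_1^2+C_1)\beta^{3/4}$. There are three cases.

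a) If $k>1/(\psi\beta)$, the first term of (18) is at least $1$ for large $\rho$.

b) If $k_0\le k\le1/(\psi\beta)$, then $\xi_2\ge\beta^{-1}\sin(k\psi\beta)\ge k\psi/2$. The right side of (18) is at least $k(\frac12\psi\beta^{3/4}-C_1|\omega|\tau\beta)$.

c) If $k<k_0$, then $\xi_1\ge X_1|\sin k\zeta|$. This is bounded away from zero, because $\zeta/\pi$ is irrational. The other two terms are at least $-O(\beta^{3/4})$.

Hence, for all large $\rho$, we have $\Sigma>0$ simultaneously for all $t\ne t'$. By Appendix A, a loss $F_1$ with the prescribed gradients exists.

**Step 6: The rate.** For $t\ge1$ we have $\|w^t\|^2\ge2X_0^2r^{2t}$. This proves divergence when $\omega<0$.

If $\omega>0$, both $w^t$ and $\nabla F(w^t)$ tend to zero, so $w^*=0$. Strong convexity and (9) give, for $t\ge1$,
$$F(w^t)-F^*\ge\frac{\tau^2}{2\eta^2}r^{2t},\qquad F(\hat w)-F^*\le\frac{\|\hat u\|^2}{2\beta\eta^2}=(1+o(1))\frac{(1+\zeta)^2\tau^2}{2\eta^2}.$$
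The claim follows from $(1+\zeta)^{-2}>c_*$.

For the exact-gradient version, take $c_j:=H_j$, so that $g^t=\nabla F(w^t)$. Omit Step 3 and keep the pair $(w^0,G^0)$. Now $c_1\to\frac12(1-\zeta)$, so the limit in (16) becomes $a(1-\zeta)/3$. The rest of the proof is unchanged, with $a/3$ in (13). ∎

### F. Proof of Theorem 2

Condition (6) holds for some $\tau$ exactly when
$$\omega>\omega_*:=\inf_{\tau>0}\Bigl(1-\frac{2\sqrt b}\tau+\frac{1-a}{\tau^2}\Bigr).$$
If $a<1$, then $\omega_*=1-b/(1-a)$. If $a\ge1$ and $a+b>1$, then $\omega_*=-\infty$. So $a+b>1$ permits a negative $\omega$, and Lemma 3 proves b).

If $\omega_*>0$, Lemma 3 gives $K_g\ge\log(c_*/\epsilon)/(-2\log r)$ for each $\omega>\omega_*$ and all large $\rho$. Letting $c_*\uparrow1$ and $\omega\downarrow\omega_*$, we obtain
$$K_g\ge(1-o(1))\frac\rho{2\omega_*\eta}\log\frac1\epsilon.\tag{19}$$
When $a+b<1$, we have $\Theta^\star\sim2\omega_*\eta/\rho$. Theorem 1 gives the matching bound $K_g\le\lceil\log(1/\epsilon)/\Theta^\star\rceil$. ∎

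### G. Proof of Theorem 3

a) If $\theta<\theta_c$, Theorem 1 applies for small $\eta$. For the converse, we use extremal matrices of the classical Kantorovich inequality. Put $h:=2\beta/(1+\beta)$ and $k:=\sqrt{\beta-h^2}$. Take two equally weighted losses $\frac12w^\top H_\pm w$, where
$$H_\pm:=\begin{pmatrix}1+\beta-h&\pm k\\ \pm k&h\end{pmatrix}.$$
Both matrices have eigenvalues $1$ and $\beta$.

Start at $w^0=(1,0)$. Suppose that $w^t=w^0$ and $g^t=(y,0)$ for some $y$, as is the case at $t=0$. Let the UEs return $w^t\mp(0,\eta yk/\beta)$. Their residuals are $\frac{\eta yh}\beta(h,\mp k)$, of norm $\theta_c\eta|y|$. So (1) holds whenever $\theta\ge\theta_c$. By symmetry, $w^{t+1}=w^0$ and the second coordinate of $g^{t+1}$ is zero. The global model never moves, whatever the value of $\eta$.

b) Let $H_n$ be the Hessians, and put $H:=\mathbb EH_n$, $P:=\mathbb EH_n^{-1}$ and $x^t:=w^t-w^*$. The iteration is
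$$x^{t+1}=x^t-\eta Pg^t,\qquad g^{t+1}=Hx^t-\eta g^t.$$
Eliminating $g^t$ gives $x^{t+2}=(1-\eta)x^{t+1}-\eta(PH-\mathrm{id})x^t$.

Operator convexity of the inverse and the bound $H_n^{-1}\preceq(1+\beta-H_n)/\beta$ give
$$H^{-1}\preceq P\preceq(1+\beta-H)/\beta\preceq\theta_c^{-2}H^{-1}.$$
So $PH$ is diagonalizable with eigenvalues $\lambda\in[1,\theta_c^{-2}]$. Each gives the characteristic polynomial
$$z^2-(1-\eta)z+\eta(\lambda-1).\tag{20}$$
Its roots lie in the open unit disc if $\eta<2$ and $\eta(\lambda-1)<1$. Since $\theta_c^{-2}-1=(\rho-1)^2/(4\rho)$, this proves sufficiency. For $\eta=\theta_c^2/4$, real roots lie in $[0,1-\eta]$ and non-real roots have modulus at most $\frac12$, which gives the spectral radius bound.

For necessity, a single UE gives $x^t=(1-\eta)^tx^0$, so we need $\eta<2$. The equally weighted scalar losses $w^2/2$ and $\beta w^2/2$ give $\lambda=\theta_c^{-2}$. If $\eta(\lambda-1)\ge1$, at most one root of (20) lies in the open unit disc. Convergence from $x^0\ne0$ would then require $x^1/x^0=1-\eta\lambda$ to be a root. But (20) takes the value $\eta^2\lambda(\lambda-1)\ne0$ there. ∎

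### H. Proof of Corollary 1

For FEDL, take $\theta=0$ and $\eta=(1-1/\rho)\eta_c$ in Theorem 1. Then $\Theta^\star\sim16/(3\rho^2)$.

For the exact-gradient version, take $\theta=0$ and $\eta=8/(\rho+7)$. The terms in $S^2$ from Lemmas 1 and 2 cancel, and (9) gives
$$F(w^{t+1})-F^*\le\Bigl(1-\frac{16}{(\rho+7)^2}\Bigr)(F(w^t)-F^*).$$
This proves both upper bounds.

For the lower bounds, we may assume $\theta=0$, since exact local solutions satisfy (1) for every $\theta$. Consider any sequence $\rho\to\infty$ with values of $\eta$ for which $K_g$ is finite. The scalar instance in Appendix G is unbounded when $\eta>4\rho/(\rho-1)^2$, so $\eta=O(1/\rho)$. Every subsequence therefore has a further subsequence satisfying (5) with $b=0$.

Along it, Theorem 2b) gives $a\le1$, and hence $\omega_*=1$. Substituting $\eta\le(1+o(1))\,8/(3\rho)$ into (19) gives the constant $\frac3{16}$.

For the exact-gradient version, the same scalar instance has $x^{t+1}=(1-\eta/\theta_c^2)x^t$, so again $\eta=O(1/\rho)$. The same argument with $a/3$ gives $\eta\le(1+o(1))\,8/\rho$ and the constant $\frac1{16}$. ∎

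### I. Proof of Theorem 4

At $(\eta^\circ,\theta^\circ)$, formula (4) gives
$$\Theta^\star=\frac{2\eta_c}{\rho+3}\Bigl(1-\frac1{\log\rho}\Bigr)^2\sim\frac{16}{3\rho^2}.$$
By Corollary 1, $K_g(\eta^\circ,\theta^\circ)=(1+o(1))\inf K_g$.

By Theorem 3a), every pair of finite cost has $\theta<\theta_c$. For such a pair,
$$\frac{K_l(\theta^\circ)}{K_l(\theta)}\le1+\frac{\log\log\rho}{\log(C/\theta_c)}\le1+\frac{\log\log\rho}{\log(\sqrt\rho/2)}=1+o(1).$$
Both factors of $\mathcal C$ are thus optimal up to $1+o(1)$, uniformly in the cost parameters.

If $\eta+2\theta<2/\rho^2$, then Theorem 2a) applies with $a=b=0$ and gives
$$K_g(\eta,\theta)\ge\Bigl(\frac14-o(1)\Bigr)\rho^3\log\frac1\epsilon.$$
For large $\rho$, such a pair also has $K_l(\theta)\ge K_l(\theta^\circ)$. Dividing by $K_g(\eta^\circ,\theta^\circ)$ gives the factor $(\frac43-o(1))\rho$. ∎
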